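\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Near Input Sparsity Time Kernel Embeddings\\ via Pairwise Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Woodruff and Zandieh (2020) showed that polynomial and Gaussian kernel matrices can be spectrally approximated in near input sparsity time, with a rank that is nearly linear in the statistical dimension. Their proof builds a recursive leverage score sampler for an exponentially large feature space. We give a short proof that needs no leverage scores and works directly with quadratic forms on $\RR^n$. It consists of a variance computation for pairwise independent signs, one round of uniform sampling, and a majority vote. The only non-elementary tool is the matrix Bernstein inequality. The bounds also improve. For the degree-$q$ polynomial kernel, the target dimension drops from $O(\epsilon^{-2}s_\lambda\log n)$ to $O(s_\lambda/\epsilon)$, the factor multiplying the input sparsity drops from $q^{5/2}\log^4n$ to $q\log^2n$, and no assumption on the trace of the kernel matrix is needed.
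\end{abstract}

\section{Introduction}

A kernel method on $n$ data points works with an $n\times n$ matrix, which for large datasets is too expensive even to write down. The usual remedy is to replace it with a low-rank matrix computed directly from the data. \citet{WZ20} proved that, for the polynomial and Gaussian kernels, the leading cost of doing so is close to the cost of reading the input. The purpose of this paper is to prove their result in a simpler way.

\subsection{Problem Definition}

Let $X\in\RR^{d\times n}$ have columns $x_1,\dots,x_n$ and $\nnz(X)$ nonzero entries, and let $K\in\RR^{n\times n}$ be a kernel matrix of these points. For $\lambda>0$ and $0<\epsilon<1$, we call $Z^\top Z$ an \emph{$(\epsilon,\lambda)$-spectral approximation} to $K$ if
\begin{equation}\label{eq:goal}
\frac{K+\lambda I}{1+\epsilon}\preceq Z^\top Z+\lambda I\preceq\frac{K+\lambda I}{1-\epsilon}.
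\end{equation}
The number of rows of $Z$ is the \emph{target dimension}. It is measured against the \emph{statistical dimension} $s_\lambda=s_\lambda(K)=\tr\big(K(K+\lambda I)^{-1}\big)$. The problem is the following.

\medskip\noindent
\textbf{P:} \emph{Find $Z$ that satisfies \eqref{eq:goal} and has $O(\epsilon^{-2}s_\lambda\log n)$ rows, with a runtime that is nearly linear in $n$ and $\nnz(X)$, and in which neither $s_\lambda$ nor $1/\epsilon$ multiplies $\nnz(X)$.}

\subsection{Our Results}

The main theorem of \citet[Theorem 1]{WZ20} solves \textbf{(P)} for the degree-$q$ polynomial kernel, with high probability, in time
\[
O\big(\poly(\epsilon^{-1},q,\log n)\cdot s_\lambda^2n+q^{5/2}\log^4n\cdot\nnz(X)\big),
\]
provided that $\tr(K)/(\epsilon\lambda)\le\poly(n)$. We prove the following stronger statement.

\begin{theorem}\label{thm:poly}
Let $q$ be a positive integer, $\lambda>0$, $0<\epsilon<1$, and $K_{ij}=\langle x_i,x_j\rangle^q$. There is an algorithm that, with high probability, returns a matrix $Z$ that satisfies \eqref{eq:goal} and has at most $32s_\lambda/\epsilon$ rows, in time
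\[
O\big(\poly(\epsilon^{-1},q,\log n)\cdot s_\lambda^2n+q\log^2n\cdot\nnz(X)\big).
\]
\end{theorem}

The same argument gives their theorem for the Gaussian kernel \citep[Theorem 2]{WZ20}, in which $\nnz(X)$ is multiplied by $r^{5/2}\log^4n$. The normalization $r\ge1$ below is implicit in that bound.

\begin{theorem}\label{thm:gauss}
Let $r\ge1$ and $\|x_i\|_2^2\le r$ for all $i$. Let $\epsilon,\lambda\ge1/\poly(n)$ with $\epsilon<1$, and let $K_{ij}=e^{-\|x_i-x_j\|_2^2/2}$. There is an algorithm that, with high probability, returns a matrix $Z$ that satisfies \eqref{eq:goal} and has at most $32s_\lambda/\epsilon$ rows, in time
\[
O\big(\poly(\epsilon^{-1},r,\log n)\cdot s_\lambda^2n+(r+\log n)\log^2n\cdot\nnz(X)\big).
\]
\end{theorem}

Neither algorithm is given an estimate of $s_\lambda$. The algorithm of Woodruff and Zandieh has one feature that is not part of their theorems and that ours lacks: the rows of its output are rescaled rows of the feature matrix. Ours are linear combinations of such rows.

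\subsection{Prior Work}

The proof of \citet{WZ20} refines ridge leverage scores over $O(\log n)$ values of the regularizer. At each level it samples from a distribution on $[d]^q$, one coordinate at a time, and computes the probability of each sample. To do this quickly it uses two layers of Gaussian projections, a random partition of the rows of $X$, and, as a black box, the high-probability tensor sketch of \citet{AKK20}. The Gaussian kernel requires a second sampler with its own analysis.

Later, \citet{WZ22} reduced the factor on $\nnz(X)$ to $q\log q\log^4n$. They keep the recursion and the sampler, and they estimate norms by medians of constant-probability sketches from \citet{AKK20}. For dense data they also remove $q$ from the leading term, which we do not attempt.

Our proof instead follows the oblivious sketching literature, and its ingredients have clear precedents. Our product step is a Walsh--Hadamard form of the degree-two TensorSketch \citep{Pagh13,PP13}, which we analyze as a pairwise independent version of the random features of \citet{KK12}. \citet{ANW14} and \citet{ACW17a} turned variance bounds for TensorSketch into spectral bounds, losing a factor $3^q$. The idea of avoiding this loss by composing degree-two sketches and propagating moments is due to \citet{AKK20}. Their Theorem~1 (arXiv numbering) is the result closest to our approach: it gives $O(qs_\lambda^2/\epsilon^2)$ rows with probability $9/10$. They also treat the Gaussian kernel by Taylor expansion, as we do.

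Flattening with random signs and then sampling uniformly is the method of \citet{AC06} and \citet{Tropp11}; \citet{ACW17b} apply it after a sparse sketch in the ridge setting. Choosing one of several embeddings by a majority vote is due to \citet{BKLW14}. \citet{BN19} certify an embedding using an independent sketch that only has to preserve one vector, and \citet{ACW17a} enlarge a sketch until it passes a test.

Our contribution is the observation that these ideas together make the adaptive sampler unnecessary, along with a direct analysis. We do not invoke any of the results above.

\subsection{Our Techniques}

The runtime in Theorem~\ref{thm:poly} allows about $s_\lambda^2$ operations per data point. We can therefore afford an intermediate sketch with about $s_\lambda^2$ rows, and at that size a variance bound already gives a spectral approximation with constant probability. A variance bound needs only pairwise independent rows, and a sign matrix with pairwise independent rows can be applied in input sparsity time.

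Uniform sampling then reduces the number of rows to about $s_\lambda$. At this size dense linear algebra also costs about $s_\lambda^2n$, so we can compare two sketches exactly. We draw $O(\log n)$ sketches, keep one that agrees with many others, and discard its small singular values. The high success probability comes from this vote, so no tail bound for a tensor sketch is ever needed.

\section{Preliminaries}

We write $A\circ B$ for the entrywise product, $A^{\circ j}$ for the entrywise power, $A\oplus B$ for $A$ stacked on top of $B$, and $A_{i,\star}$ for row $i$ of $A$. The all-ones vector in $\RR^n$ is $\mathbf 1$, and $\lambda_i(\cdot)$ is the $i$-th largest eigenvalue. ``With high probability'' means with probability at least $1-n^{-c}$ for any prescribed constant $c$. We assume that $n\ge2$ and that zero rows of $X$ have been deleted, so $d\le\nnz(X)$. As usual, we count operations on real numbers and charge $O(nt^2)$ for the SVD of a $t\times n$ matrix.

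\paragraph{Distance.} Throughout, $\eta=\epsilon/16$. For positive semidefinite $P,P'$ and $v\ne0$, let
\[
\rho_v(P,P')=\left|\ln\frac{v^\top(P+\lambda I)v}{v^\top(P'+\lambda I)v}\right|,\qquad
\rho(P,P')=\max_{v\ne0}\rho_v(P,P').
\]
Both satisfy the triangle inequality. Since $e^{\epsilon/2}\le1+\epsilon\le1/(1-\epsilon)$, the bound $\rho(Z^\top Z,K)\le8\eta$ implies \eqref{eq:goal}.

\paragraph{Moments.} Call a nonnegative random variable $\xi$ \emph{$\kappa$-regular} if $\EE\xi^2\le\kappa(\EE\xi)^2$. By the triangle inequality in $L^2$,
\begin{equation}\label{eq:sum}
\text{a sum of $\kappa$-regular variables, independent or not, is $\kappa$-regular.}
\end{equation}
For a uniform sign vector $z$ and a fixed vector $a$, the variable $\langle z,a\rangle^2$ has mean $\|a\|_2^2$ and second moment $3\|a\|_2^4-2\sum_ia_i^4$, so it is $3$-regular. Hence, for independent uniform sign vectors $z,z'$ and a fixed matrix $B$, conditioning on $z'$ and then using \eqref{eq:sum} gives
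\begin{equation}\label{eq:nine}
\EE(z^\top Bz')^2=\|B\|_F^2,\qquad
\EE(z^\top Bz')^4\le3\,\EE\|Bz'\|_2^4\le9\|B\|_F^4.
\end{equation}

\paragraph{Concentration.} Besides the inequalities of Markov and Hoeffding, we use one standard bound.

\begin{lemma}[Matrix Bernstein; a case of {\citealp[Corollary 6.2.1]{Tropp15}}]\label{lem:bernstein}
Let $b$ be a random vector of dimension at most $n$ with $\|b\|_2^2\le L$ and $\|\EE bb^\top\|_{op}\le2$. If $b_1,\dots,b_t$ are independent copies of $b$ and $0<\tau\le1$, then
\[
\Pr\Big[\Big\|\frac1t\sum_{i=1}^tb_ib_i^\top-\EE bb^\top\Big\|_{op}>\tau\Big]\le2n\,e^{-t\tau^2/(6L)}.
\]
\end{lemma}

\section{Algorithm and Analysis}

We first reduce the problem to a primitive \textsc{Sketch}$(\mu)$ that only has to work with constant probability. The parameter $\mu\ge1$ is a guess for $s_\lambda$.

\begin{definition}[Weak sketch]
A random matrix $Z$ is a \emph{$\mu$-weak sketch} of $K$ if
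\begin{enumerate}
\item[(a)] $\Pr[\rho_v(Z^\top Z,K)\le\eta]\ge0.9$ for every fixed $v\ne0$, and
\item[(b)] $\Pr[\rho(Z^\top Z,K)\le\eta]\ge0.9$ provided that $\mu\ge s_\lambda$.
\end{enumerate}
\end{definition}

\begin{algorithm}[ht]
\caption{\textsc{Vote and Truncate}}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $N\gets\lceil C_0\log n\rceil$ for a large enough constant $C_0$
\FOR{$\mu=1,2,4,\dots,2^{\lceil\log_2n\rceil}$}
\STATE Draw $N$ \emph{candidates} and $N$ \emph{witnesses} by independent calls to \textsc{Sketch}$(\mu)$
\IF{some candidate $Z$ has $\rho(Z^\top Z,Z'^\top Z')\le2\eta$ for at least $N/2$ witnesses $Z'$}
\STATE Let $U$ hold the left singular vectors of $Z$ whose singular values satisfy $\sigma^2>(e^{4\eta}-1)\lambda$
\STATE \textbf{return} $\widehat Z=U^\top Z$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Suppose that \textsc{Sketch}$(\mu)$ is a $\mu$-weak sketch of $K$ for every $\mu\ge1$. With high probability, Algorithm~\ref{alg:outer} stops at some $\mu\le2(1+s_\lambda)$, and its output has at most $2s_\lambda/\eta$ rows and satisfies $\rho(\widehat Z^\top\widehat Z,K)\le7\eta$.
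\end{lemma}

\begin{proof}
If $N$ independent events each have probability at least $0.9$, then by Hoeffding's inequality more than half of them occur, except with probability $e^{-N/4}$. We use this fact $O(N\log n)$ times, so with high probability it holds every time.

\emph{Termination.} Since $s_\lambda\le n$, there is a first round with $\mu\ge s_\lambda$, and it has $\mu\le2(1+s_\lambda)$. If this round is reached, then by (b) more than half of the candidates and more than half of the witnesses have Gram matrices within distance $\eta$ of $K$. Any such candidate passes the test.

\emph{Accuracy.} Condition on any one candidate $Z$ in any round. Let $G=Z^\top Z$, and choose $v$ with $\rho_v(G,K)=\rho(G,K)$. The witnesses are independent of $v$, so by (a) more than half of them satisfy $\rho_v(Z'^\top Z',K)\le\eta$. If $Z$ passes the test, one of these witnesses also satisfies $\rho_v(G,Z'^\top Z')\le2\eta$. Therefore $\rho(G,K)=\rho_v(G,K)\le3\eta$.

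\emph{Truncation.} We have $0\preceq G-\widehat Z^\top\widehat Z\preceq(e^{4\eta}-1)\lambda I$, so $\rho(\widehat Z^\top\widehat Z,G)\le4\eta$, and the total distance is at most $7\eta$. If the $i$-th singular value is kept, then by the min-max principle
\[
\lambda_i(K)+\lambda\ge e^{-3\eta}(\lambda_i(G)+\lambda)>e^{\eta}\lambda .
\]
Each such $i$ contributes $\frac{\lambda_i(K)}{\lambda_i(K)+\lambda}>1-e^{-\eta}\ge\eta/2$ to $s_\lambda$, so there are at most $2s_\lambda/\eta$ of them.
\end{proof}

\subsection{Sketching the Polynomial Kernel}\label{sec:poly}

The primitive is built from one kind of random matrix, a CountSketch followed by a Walsh--Hadamard transform.

\begin{definition}[Sign matrix]
Let $m=2^p$. A \emph{sign matrix} $R$ has $m$ rows, indexed by $k\in\FF_2^p$, and entries $R_{ki}=\zeta_i(-1)^{\langle k,h_i\rangle}$, where all $\zeta_i\in\{\pm1\}$ and $h_i\in\FF_2^p$ are independent and uniform.
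\end{definition}

\emph{The rows of $R$ are pairwise independent uniform sign vectors.} Indeed, for $k\ne k'$ the product $R_{ki}R_{k'i}=(-1)^{\langle k+k',h_i\rangle}$ is a uniform sign determined by $h_i$, while $R_{ki}$ is uniform given $h_i$. Different columns are independent.

\emph{The product $Rx$ takes $O(\nnz(x)+m\log m)$ time.} Add each $\zeta_ix_i$ to cell $h_i$ of an array of length $m$, and apply the fast Walsh--Hadamard transform.

\begin{algorithm}[ht]
\caption{\textsc{Sketch}$(\mu)$ for the polynomial kernel}\label{alg:sketch}
\begin{algorithmic}[1]
\STATE $m\gets$ the least power of two that is at least $Cq\mu^2/\eta^2$, where $C=2^{15}$
\STATE $t\gets\lceil C\mu\ln^2(80mn)/\eta^2\rceil$
\STATE Draw independent sign matrices $R,R_1,R_1',\dots,R_q,R_q'$ with $m$ rows and conforming widths
\STATE $Y_0\gets\mathbf 1^\top$
\STATE $Y_j\gets m^{-1/2}\,(R_jY_{j-1})\circ(R_j'X)$ for $j=1,\dots,q$
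\STATE $Y\gets Y_q$
\STATE \textbf{return} the matrix $Z$ formed by $t$ independent uniformly random rows of $t^{-1/2}RY$
\end{algorithmic}
\end{algorithm}

The analysis of Algorithm~\ref{alg:sketch} tracks a single invariant. Call a random matrix $Y$ a \emph{$\kappa$-estimator} of $P\in\RR^{n\times n}$ if, for every $v\in\RR^n$, the variable $\|Yv\|_2^2$ has mean $v^\top Pv$ and is $\kappa$-regular.

\begin{lemma}\label{lem:product}
Let $Y$ be a $\kappa$-estimator of $P$, and let $X$ be any fixed matrix with $n$ columns. Let $R,R'$ be sign matrices with $m$ rows, independent of each other and of $Y$. Then $Y'=m^{-1/2}(RY)\circ(R'X)$ is a $\kappa(1+8/m)$-estimator of $P\circ(X^\top X)$.
\end{lemma}

\begin{proof}
Fix $v$ and let $B=Y\diag(v)X^\top$. Entry $k$ of $Y'v$ is $m^{-1/2}R_{k,\star}B(R'_{k,\star})^\top$. So, given $Y$, the variable $\|Y'v\|_2^2$ is an average of $m$ pairwise independent terms. By \eqref{eq:nine}, each term has mean $\|B\|_F^2$ and variance at most $8\|B\|_F^4$. Hence
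\[
\EE\|Y'v\|_2^2=\EE\|B\|_F^2,\qquad\EE\|Y'v\|_2^4\le(1+8/m)\,\EE\|B\|_F^4 .
\]
Column $i$ of $B$ is $Yu_i$ for the fixed vector $u_i=v\circ X_{i,\star}^\top$. Thus $\|B\|_F^2=\sum_i\|Yu_i\|_2^2$ is $\kappa$-regular by \eqref{eq:sum}, and its mean is $\sum_iu_i^\top Pu_i=v^\top\big(P\circ(X^\top X)\big)v$.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $\mu\ge1$, and let $m,t$ be as in Algorithm~\ref{alg:sketch}. If $Y$ is a $(1+8/m)^q$-estimator of $K$ and is independent of $R$, then the last line of the algorithm returns a $\mu$-weak sketch of $K$.
\end{lemma}

\begin{proof}
For (a), take $V=v/\sqrt{v^\top(K+\lambda I)v}$. For (b), take $V=(K+\lambda I)^{-1/2}$. In both cases $V^\top(K+\lambda I)V=I$, and $M=V^\top KV$ satisfies $M\preceq I$ and $\tr M\le\mu$. Since $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, it suffices to show that, with probability at least $0.9$,
\begin{equation}\label{eq:weak}
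\|V^\top Z^\top ZV-M\|_{op}\le\eta/2 .
\end{equation}

\emph{All rows together are accurate.} Let $W=m^{-1/2}RY$ and $\Delta=V^\top W^\top WV-M$. Up to the signs of its rows, $W$ is the matrix $Y'$ of Lemma~\ref{lem:product} with $X=\mathbf 1^\top$. So it is a $\kappa$-estimator of $K$, where $\kappa=(1+8/m)^{q+1}\le1+32q/m$. This gives $\|u^\top\Delta u\|_{L^2}\le\sqrt{\kappa-1}\;u^\top Mu$ for every $u$. For $a>0$ and $u_\pm=ae_i\pm a^{-1}e_j$, we have $4\Delta_{ij}=u_+^\top\Delta u_+-u_-^\top\Delta u_-$, and hence
\[
\|\Delta_{ij}\|_{L^2}\le\tfrac12\sqrt{\kappa-1}\,\big(a^2M_{ii}+a^{-2}M_{jj}\big).
\]
Taking the infimum over $a$ yields $\EE\Delta_{ij}^2\le(\kappa-1)M_{ii}M_{jj}$. Summing over $i$ and $j$ yields $\EE\|\Delta\|_F^2\le32q\mu^2/m\le\eta^2/1024$. By Markov's inequality, $\|\Delta\|_{op}\le\eta/4$ except with probability $1/40$.

\emph{No row is large.} Since $\EE\|YV\|_F^2=\tr M\le\mu$, we have $\|YV\|_F^2\le40\mu$ except with probability $1/40$. Given $Y$, each of the at most $mn$ entries of $RYV$ has the form $\langle z,y\rangle$, where $z$ is a uniform sign vector and $y$ is a column of $YV$. By Hoeffding's inequality and a union bound, all of them satisfy $\langle z,y\rangle^2\le2\ln(80mn)\|y\|_2^2$, except with probability $1/40$. Every row of $RYV$ then has squared norm at most $L=80\mu\ln(80mn)$.

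\emph{A sample of rows is accurate.} Fix $Y$ and $R$ for which these three events hold, and let $b^\top$ be a uniformly random row of $RYV$. Then $\EE bb^\top=M+\Delta$ has norm at most $2$, and $V^\top Z^\top ZV$ is an average of $t$ independent copies of $bb^\top$. By Lemma~\ref{lem:bernstein}, this average is within $\eta/4$ of $M+\Delta$, except with probability $2ne^{-t\eta^2/(96L)}\le1/40$. The four failure probabilities sum to at most $0.1$, which proves \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
First compute $\tr K=\sum_i\|x_i\|_2^{2q}$ in $O(q\nnz(X))$ time. If $\tr K\le\epsilon\lambda$, then the matrix with no rows satisfies \eqref{eq:goal}, and we return it. Otherwise $s_\lambda\ge\tr K/(\tr K+\lambda)\ge\epsilon/2$, so
\begin{equation}\label{eq:small}
1+s_\lambda\le3s_\lambda/\epsilon .
\end{equation}
In this case run Algorithm~\ref{alg:outer}, with Algorithm~\ref{alg:sketch} as its primitive. The matrix $Y_0$ is a $1$-estimator of $\mathbf 1\mathbf 1^\top$. By Lemma~\ref{lem:product} and induction, $Y_q$ is a $(1+8/m)^q$-estimator of $(X^\top X)^{\circ q}=K$. By Lemmas~\ref{lem:weak} and~\ref{lem:outer}, with high probability the output satisfies \eqref{eq:goal} and has at most $2s_\lambda/\eta=32s_\lambda/\epsilon$ rows.

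\medskip\noindent\textbf{Runtime:}
Let $\ell=\log(nq/\epsilon)$. Since $\mu\le2n$, we have $m=O(q\mu^2/\epsilon^2)$, $\log m=O(\ell)$ and $t=O(\mu\ell^2/\epsilon^2)$. One call to \textsc{Sketch} costs $O(q\nnz(X)+qnm\log m+nt)$.

One comparison costs $O(nt^2)$. To see this, let $S$ be the span of the $2t$ rows of $Z$ and $Z'$. The matrices $Z^\top Z+\lambda I$ and $Z'^\top Z'+\lambda I$ preserve $S$ and equal $\lambda I$ on $S^\perp$. So $\rho$ is the largest value of $|\ln\theta|$ over the generalized eigenvalues $\theta$ of their restrictions to $S$. The final truncation also costs $O(nt^2)$.

A round makes $2N$ calls and $N^2$ comparisons, so it costs
\[
O\big(q^2\epsilon^{-4}\ell^6\mu^2n+q\log n\cdot\nnz(X)\big).
\]
There are $O(\log n)$ rounds. By Lemma~\ref{lem:outer} and \eqref{eq:small}, the values of $\mu^2$ in the executed rounds sum to $O(s_\lambda^2/\epsilon^2)$. This gives the stated runtime.
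\end{proof}

\subsection{Sketching the Gaussian Kernel}

Algorithm~\ref{alg:sketch} already computes an estimator for every degree up to $q$. For the Gaussian kernel we stack them.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
As before, we may assume that $\tr K=n>\epsilon\lambda$, so \eqref{eq:small} holds. Let $w_i=e^{-\|x_i\|_2^2/2}$ and $P_j=(ww^\top)\circ(X^\top X)^{\circ j}$. Then $K=\sum_{j\ge0}P_j/j!$, and each $P_j$ is positive semidefinite. Let $\widetilde K=\sum_{j\le q}P_j/j!$, where
\[
q=\Big\lceil2r+\log_2\frac{n}{\eta\lambda}\Big\rceil=O(r+\log n).
\]
With $a=\|x_i\|_2^2\le r$, the $i$-th diagonal entry of $K-\widetilde K$ is
\[
e^{-a}\sum_{j>q}\frac{a^j}{j!}\le2^{-q}e^{-a}\sum_{j\ge0}\frac{(2a)^j}{j!}\le2^{-q}e^{r}\le\frac{\eta\lambda}{n}.
\]
Thus $K-\widetilde K$ is positive semidefinite with trace at most $\eta\lambda$. It follows that $\rho(\widetilde K,K)\le\eta$ and $s_\lambda(\widetilde K)\le s_\lambda(K)$.

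Change two lines of Algorithm~\ref{alg:sketch}: set $Y_0=w^\top$ and $Y=\bigoplus_{j=0}^qY_j/\sqrt{j!}$. By Lemma~\ref{lem:product}, each $Y_j$ is a $(1+8/m)^q$-estimator of $P_j$. By \eqref{eq:sum}, $Y$ is a $(1+8/m)^q$-estimator of $\widetilde K$. Now apply Lemmas~\ref{lem:weak} and~\ref{lem:outer} to $\widetilde K$. With high probability the output has at most $32s_\lambda(K)/\epsilon$ rows and satisfies $\rho(\widehat Z^\top\widehat Z,K)\le7\eta+\eta$, which implies \eqref{eq:goal}. Since $Y$ has only $qm+1$ rows, the runtime bound of Section~\ref{sec:poly} holds with this value of $q$.
\end{proof}

\subsection{Generalization to Dot-Product Kernels}

Stacking uses nothing about the coefficients $1/j!$ except that they are nonnegative. For the kernel $\sum_{j=0}^qc_j\langle x,y\rangle^j$ with all $c_j\ge0$, take $Y_0=\mathbf 1^\top$ and $Y=\bigoplus_j\sqrt{c_j}\,Y_j$. The same proof gives the bounds of Theorem~\ref{thm:poly}. It also covers a power series with nonnegative coefficients, given a degree $q$ for which the higher-order terms contribute at most $\eta\lambda$ to the trace of $K$.

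\end{document}
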